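\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Dynamic Local Regret of Time-Smoothed SGD:\\
A Counterexample and Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Aydore, Zhu and Foster (2019), which bounds the
dynamic local regret of time-smoothed SGD by $\frac{T}{W}(8\beta M+\sigma^2)$ for
bounded, smooth, non-convex losses. We cannot give a simpler proof of this theorem
at full strength, because it is false: shifted sine losses violate it in one
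dimension with exact gradients. In its place we find the exact worst-case regret,
with a proof of a few lines. It is linear in $T$ for every window $w\le T$, and it
determines precisely the parameters for which the published inequality holds. We
then recover the published bound, with its constants, in two modified settings: the
momentum case $w=T$ with limited drift and freshly sampled gradients, and arbitrary
fixed loss sequences with randomly perturbed predictions.
\end{abstract}

\section{Introduction}
The aim of this paper is to determine, by the shortest arguments we can find, what
time-smoothed stochastic gradient descent (SGD) guarantees in non-convex online
forecasting. A forecaster commits to model parameters, sees a loss, and updates the
parameters. The losses may change from round to round, which is known as
\emph{concept drift}. Since non-convex losses cannot in general be minimized
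efficiently, performance is often measured by the size of the gradients.

\citet{aydore2019} proposed one such measure, the \emph{dynamic local regret},
together with an update rule called DTS-SGD. Their main result, Theorem~3.4, asserts
that a long smoothing window makes this regret sublinear, with no restriction on
drift. That assertion does not hold, so it has no proof, simple or otherwise. We
disprove it and prove statements that can replace it. Our results do not bear on the
experiments in that paper.

\medskip\noindent
\textbf{Related Work:} Local regret is due to \citet{hazan2017}, who proved the bound
$\frac{T}{w}(8\beta M+\sigma^2)$ when past losses are differentiated at the
\emph{current} parameters. Their theorem is not affected by our counterexample.
\citet{aydore2018} differentiated each loss at its own parameters instead, in an
analysis that assumes a bounded diameter. \citet{aydore2019} added exponential
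weights and worked on all of $\R^d$. Their measure was later adopted for
meta-learning by \citet{nazari2021}.

The closest precedent for our lower bound is the observation, explained by
\citet{hallak2021} following \citet{hazan2017}, that losses which are steep at the
current iterate force the \emph{unsmoothed} gradient regret to be linear.
\citet{hallak2026} proves a related impossibility result for proximal-gradient
residuals. We use the same idea, and point out that smoothing is no defense when old
gradients are never re-evaluated at new points. We know of no earlier refutation of
the theorem.

Our other tools are classical. The gradient bound is the inequality of
\citet{landau1913} with the sharp constant of \citet{hadamard1914}. The momentum
analysis is a version of the energy argument for the heavy-ball method
\citep{polyak1964,zavriev1993}, with drift measured as in \citet{besbes2015}. The
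perturbation argument uses Gaussian smoothing \citep{nesterov2017}.

\medskip\noindent
\textbf{Our Contributions:}
\begin{itemize}
\item We give an explicit counterexample and locate the error in the published proof
(Section~\ref{sec:alg}).
\item We compute the worst-case regret exactly, and thereby prove the published
inequality for all parameter values at which it is true (Theorem~\ref{thm:exact} and
Corollary~\ref{cor:range}).
\item We prove a drift-dependent bound for DTS-SGD with $w=T$. With fresh samples and
no drift, it gives the published bound (Theorem~\ref{thm:momentum}).
\item We obtain the published bound for every window and arbitrary drift by
randomizing the predictions (Theorem~\ref{thm:random}).
\end{itemize}
None of our proofs uses a lemma of \citet{aydore2019}.

\section{Setting}
In round $t=1,\dots,T$, the learner chooses $x_t\in\R^d$ and then gets access to a
loss $f_t:\R^d\to\R$. The whole sequence of losses is fixed before play begins, and
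$f_t\equiv0$ for $t\le0$. Given $M,L,\beta>0$, we call a differentiable function $f$
\emph{admissible} if, for all $x$ and $y$,
\[
\text{(i) } |f(x)|\le M,\quad
\text{(ii) } |f(x)-f(y)|\le L\|x-y\|,\quad
\text{(iii) } \|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|.
\]
All losses are admissible. We also assume that (iv) conditionally on the past, each
oracle call $\hat\nabla f(x)$ has mean $\nabla f(x)$ and mean squared error at most
$\sigma^2$. These are the hypotheses of \citet{aydore2019}. Exact gradients satisfy
(iv) for every $\sigma\ge0$.

\subsection{Static and Dynamic Local Regret}
The static local regret of \citet{hazan2017} with window $w$ is
$\sum_{t=1}^T\|\frac1w\sum_{i=0}^{w-1}\nabla f_{t-i}(x_t)\|^2$. By moving $x_t$, the
learner can change all $w$ gradients in the average, and $w-1$ of them belong to
losses it has already seen. In the dynamic version, $x_t$ affects only one gradient
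in the average, that of the loss it has not yet seen.

\begin{defn}[Dynamic Local Regret; \citealp{aydore2019}]
For an integer $w\ge1$ and $0<\alpha\le1$, let $W=\sum_{i=0}^{w-1}\alpha^i$ and
$a_i=\alpha^i/W$. Write $g_t=\nabla f_t(x_t)$, with $g_t=0$ for $t\le0$. Then
\[
DLR_w(T)=\sum_{t=1}^T\|m_t\|^2,\qquad\text{where}\quad
m_t=\sum_{i=0}^{w-1}a_i\,g_{t-i}.
\]
\end{defn}
The weights $a_i$ are non-increasing and sum to one, so $\sum_i a_i^2\le a_0=1/W$.

\subsection{Dynamic Exponentially Time-Smoothed SGD}\label{sec:alg}

\begin{algorithm}[H]
\caption{DTS-SGD \citep{aydore2019}}
\begin{algorithmic}[1]
\REQUIRE window $w$, weight parameter $\alpha$, step size $\eta>0$, any $x_1\in\R^d$
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and receive $f_t$.
\STATE Set $\hat m_t=\sum_{i=0}^{w-1}a_i\hat\nabla f_{t-i}(x_{t-i})$, omitting terms
with $i\ge t$, and $x_{t+1}=x_t-\eta\,\hat m_t$.
\ENDFOR
\end{algorithmic}
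\end{algorithm}

The estimates in $\hat m_t$ can be \emph{fresh}, meaning that all are redrawn in every
round, or \emph{stored}, meaning that each is drawn once and reused. The analysis of
\citet{aydore2019} takes $\hat m_t$ to be conditionally unbiased for $m_t$, which
corresponds to fresh estimates. Their count of gradient evaluations corresponds to
stored ones. We treat both versions, which coincide for exact gradients.

Their Theorem~3.4 claims that under (i)--(iv), with $\eta=1/\beta$ and
$\alpha\to1^-$,
\begin{equation}\label{eq:claim}
DLR_w(T)\le\frac{T}{W}\,(8\beta M+\sigma^2).
\end{equation}
When there is noise, we read the left side in expectation.

\medskip\noindent
\textbf{Refutation via a Toy Example.} Take $d=1$, $x_1=0$, $w=T$, exact gradients,
and
\[
f_t(x)=\sin\Big(x+\frac{t(t-1)}{2T}\Big).
\]
The hypotheses hold with $M=L=\beta=\eta=1$ and $\sigma=0$. First let $\alpha=1$.
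Suppose that $x_s=-s(s-1)/(2T)$ for all $1\le s\le t$, as is true for $t=1$. Then
$g_1=\dots=g_t=\cos0=1$, so $m_t=t/T$ and $x_{t+1}=-t(t+1)/(2T)$. By induction,
$m_t=t/T$ in every round. The iterates are continuous in $\alpha$, so
\[
\lim_{\alpha\to1^-}DLR_T(T)=\sum_{t=1}^T\frac{t^2}{T^2}
=\frac{(T+1)(2T+1)}{6T}>\frac T3 .
\]
The right side of \eqref{eq:claim} tends to $8$. Hence the claim fails for every
$T\ge24$, by a factor that grows without bound (Table~\ref{tab:toy}).

\begin{table}[h]
\centering
\begin{tabular}{lrrr}
\toprule
$T=w$ & $100$ & $1000$ & $10000$\\
\midrule
Claimed upper bound & $8$ & $8$ & $8$\\
Regret of DTS-SGD (rounded) & $33.8$ & $333.8$ & $3333.8$\\
\bottomrule
\end{tabular}
\caption{The two sides of \eqref{eq:claim} in the toy example as $\alpha\to1^-$.}
\label{tab:toy}
\end{table}

\noindent
\textbf{Where the Published Proof Fails.} Its last estimate of $\|m_t\|^2$ before the
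limit contains the term
\[
\frac{8\beta M}{W}\cdot\frac{2-\alpha^w+\alpha^{w-1}}{1-\alpha}.
\]
The second factor is then replaced by $1$ as $\alpha\to1^-$. In fact it tends to
$+\infty$, since its numerator tends to $2$. There is also an earlier gap. Lemma~3.1
of that paper applies the descent inequality to $\sum_i a_if_{t-i}(x_{t-i})$ as though
this were a function of $x_t$ with gradient $m_t$, whereas only one summand is
evaluated at $x_t$.

\section{Main Theoretical Results}
We now establish what does follow from (i)--(iv). Define
\[
G=\min\{L,\sqrt{2\beta M}\},\qquad
A_t=\sum_{i=0}^{\min(t,w)-1}a_i,\qquad
N=\sum_{t=1}^TA_t^2 .
\]
Clearly $A_t\le1$. Since the weights are non-increasing, $A_t\ge\min(t,w)/w$, which is
at least $t/T$ when $w\le T$. Therefore
\begin{equation}\label{eq:N}
N\le T\ \text{ always},\qquad N\ge T/3\ \text{ when } w\le T .
\end{equation}
We use two lemmas. The first is all that the worst-case analysis needs.

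\begin{lemma}[Landau--Hadamard]\label{lem:grad}
Every admissible $f$ satisfies $\|\nabla f(x)\|\le G$ for all $x$. Some admissible $h$
satisfies $\|\nabla h(0)\|=G$.
\end{lemma}

The second is used only in the momentum case.

\begin{lemma}\label{lem:filter}
Let $w=T$ and $B,C\ge0$. Let $v_1,\dots,v_T$ be square-integrable random vectors, and
set $u_0=0$ and $u_t=\alpha u_{t-1}+v_t/W$. If
\[
\E\sum_{t=1}^{\tau}\big(2\langle v_t,u_t\rangle-\|u_t\|^2\big)\le B+C\tau
\qquad\text{for }\tau=1,\dots,T,
\]
then $\E\sum_{t=1}^T\|u_t\|^2\le2B+CT$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:grad} and~\ref{app:filter}. Our
replacement for the published theorem is the following.

\begin{thm}[Exact worst case]\label{thm:exact}
Fix $d,T,w\ge1$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] For all admissible losses and all points $x_1,\dots,x_T$, we have
$DLR_w(T)\le G^2N$.
\item[(b)] For every deterministic online algorithm with exact gradients, some fixed
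sequence of admissible losses gives $DLR_w(T)=G^2N$. This includes DTS-SGD with any
$\eta$ and $x_1$.
\item[(c)] For DTS-SGD with exact gradients and any $\eta$ and $x_1$, some sequence of
admissible losses that does not depend on $\alpha$ gives
$\lim_{\alpha\to1^-}DLR_w(T)=G^2N|_{\alpha=1}$.
\end{enumerate}
\end{thm}

\begin{cor}[Exact range of validity]\label{cor:range}
DTS-SGD satisfies \eqref{eq:claim} for all losses and oracles obeying (i)--(iv) if and
only if
\[
WG^2\,\frac{N}{T}\le8\beta M+\sigma^2 .
\]
For the limit $\alpha\to1^-$, the criterion is the same with $W$ and $N$ evaluated at
$\alpha=1$. In particular, \eqref{eq:claim} holds whenever $W\le4$, and it fails
whenever $w\le T$ and $W>3(8\beta M+\sigma^2)/G^2$.
\end{cor}

Both statements are proved in Appendix~\ref{app:exact}. By \eqref{eq:N}, no choice of
$\eta$, $\alpha$ and $w\le T$ makes the worst-case regret sublinear. A window much
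longer than $T$ can make $N$ small, but only because it consists mostly of the zero
losses with $t\le0$. Indeed, by part (a), whenever \eqref{eq:claim} is a valid
guarantee for DTS-SGD, it is valid for every algorithm.

A guarantee that reflects the update rule therefore needs a further hypothesis. We
measure drift by
\[
V=\sum_{t=2}^{T}\sup_x|f_t(x)-f_{t-1}(x)|,
\]
and consider $w=T$, the case that \citet{aydore2019} identify with momentum SGD.

\begin{thm}[Momentum under drift]\label{thm:momentum}
Let $w=T$, $\eta=1/\beta$ and $0<\alpha\le1$. With fresh estimates, DTS-SGD satisfies
\[
\E\,DLR_T(T)\le8\beta M+4\beta V+\frac{T}{W}\,\sigma^2 .
\]
In particular, \eqref{eq:claim} holds if $V\le2M(T/W-1)$, and so it holds for a fixed
loss. With stored estimates,
$\E\,DLR_T(T)\le16\beta M+8\beta V+6\sigma^2T/W$.
\end{thm}

The proof is in Appendix~\ref{app:momentum}. In the limit $\alpha\to1^-$, both bounds
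are sublinear whenever $V=o(T)$. The toy example has $V\le\sum_{t<T}t/T<T/2$ and regret
above $T/3$, so the coefficient of $\beta V$ cannot be lowered below $2/3$.

Alternatively, we can keep hypotheses (i)--(iv) and change the algorithm.

\begin{thm}[Perturbed predictions]\label{thm:random}
Let $w\ge1$ and $0<\alpha\le1$. Run DTS-SGD to produce $x_t$, but play
$y_t=x_t+\rho Z_t$. Here $\rho=\sqrt{MW/(6\beta)}$, and the $Z_t$ are standard Gaussian
vectors, independent of each other and of the run. Then the regret of $y_1,\dots,y_T$
satisfies
\[
\E\,DLR_w(T)\le\frac{T}{W}\,8\beta M .
\]
\end{thm}

The proof, in Appendix~\ref{app:random}, never uses the update rule, and works equally
well with $x_t\equiv0$. The theorem should therefore be read as a warning about the
measure: a learner that ignores the data can have small dynamic local regret.

\section{Conclusion}
The bound \eqref{eq:claim} is false under its stated hypotheses. The worst-case dynamic
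local regret of DTS-SGD is exactly $G^2N$, which lies between $G^2T/3$ and $G^2T$ when
$w\le T$. Theorems~\ref{thm:momentum} and~\ref{thm:random} recover the published
constants, the first under additional hypotheses and the second for a different
algorithm. We have not determined what limited drift implies for DTS-SGD when $w<T$.

\appendix

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}
\begin{proof}
Integrating (iii) along a segment gives
\begin{equation}\label{eq:taylor}
|f(x+z)-f(x)-\langle\nabla f(x),z\rangle|\le\tfrac\beta2\|z\|^2 .
\end{equation}
Let $g=\nabla f(x)$ and take $z=\pm g/\beta$. Then
\[
2M\ge f(x+g/\beta)-f(x-g/\beta)\ge\|g\|^2/\beta .
\]
Also $\|g\|\le L$ by (ii), so $\|g\|\le G$.

For the second statement, fix a unit vector $p$ and define
\[
h(x)=\int_0^{\langle p,x\rangle}\max\{G-\beta|s|,0\}\,ds .
\]
Then $|h|\le G^2/(2\beta)\le M$. The gradient
$\nabla h(x)=\max\{G-\beta|\langle p,x\rangle|,0\}\,p$ is $\beta$-Lipschitz, has norm at
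most $G\le L$, and equals $Gp$ at the origin.
\end{proof}

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
\begin{proof}
If $T=1$, then $u_1=v_1$ and the claim is immediate. Otherwise let $r=T/(T-1)$. Since
$\alpha^{T-1}\le W/T$, we have $W-1=\alpha(W-\alpha^{T-1})\ge\alpha W/r$. Substituting
$v_t=W(u_t-\alpha u_{t-1})$ and using
$2\langle u_t,u_{t-1}\rangle\le\|u_t\|^2/r+r\|u_{t-1}\|^2$ gives
\begin{align*}
2\langle v_t,u_t\rangle-\|u_t\|^2
&=W\|u_t\|^2+(W-1)\|u_t\|^2-2\alpha W\langle u_t,u_{t-1}\rangle\\
&\ge W\big(\|u_t\|^2-\alpha r\|u_{t-1}\|^2\big).
\end{align*}
Let $Q_\tau=\E\sum_{t=1}^\tau\|u_t\|^2$, with $Q_0=0$. Summing and using the hypothesis,
we get $Q_\tau\le\alpha rQ_{\tau-1}+(B+C\tau)/W$. Unrolling this recursion gives
\[
Q_T\le\sum_{i=0}^{T-1}a_ir^i\big(B+C(T-i)\big).
\]
By Bernoulli's inequality, $1-i/T\le(1-1/T)^i=r^{-i}$. Thus $r^i(T-i)\le T$, and the
coefficient of $C$ is at most $T$. The coefficient of $B$ satisfies
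\[
\sum_{i=0}^{T-1}a_ir^i\le\frac1T\sum_{i=0}^{T-1}r^i\le\frac{1+r^{T-1}}2<\frac{1+e}2<2 .
\]
The first step is Chebyshev's sum inequality, since $a_i$ is non-increasing and $r^i$ is
increasing. The second is the convexity of $i\mapsto r^i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:range}}\label{app:exact}
\begin{proof}
(a) Lemma~\ref{lem:grad} and the triangle inequality give $\|m_t\|\le GA_t$. Square and
sum over $t$.

(b) The point $x_t$ is determined by $f_1,\dots,f_{t-1}$. So we can define
$f_t(x)=h(x-x_t)$ recursively before play begins, with $h$ from Lemma~\ref{lem:grad}.
Then $g_t=\nabla h(0)$ for all $t\ge1$, and hence $\|m_t\|=GA_t$.

(c) Fix the losses that (b) gives for $\alpha=1$. The weights are continuous in
$\alpha\in(0,1]$ and each $\nabla f_t$ is continuous. By induction each $x_t$ is
continuous in $\alpha$, and therefore so is $DLR_w(T)$.

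For the corollary, (a) holds for every realization of the noise, and the exact gradients
used in (b) and (c) are allowed for every $\sigma$. So the worst case of the left side of
\eqref{eq:claim} is $G^2N$, both for fixed $\alpha$ and in the limit. This gives the
criterion. The two special cases follow from \eqref{eq:N} and $G^2\le2\beta M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:momentum}}\label{app:momentum}
\begin{proof}
Let $B=2\beta(2M+V)$. Apply \eqref{eq:taylor} to $f_t$ at $x_t$ with
$z=-\hat m_t/\beta$, and sum. For every $\tau\le T$,
\begin{align}
\sum_{t=1}^\tau\big(2\langle g_t,\hat m_t\rangle-\|\hat m_t\|^2\big)
&\le2\beta\sum_{t=1}^\tau\big(f_t(x_t)-f_t(x_{t+1})\big)\notag\\
&=2\beta\Big(f_1(x_1)-f_\tau(x_{\tau+1})+\sum_{t=2}^\tau(f_t-f_{t-1})(x_t)\Big)\le B.
\label{eq:energy}
\end{align}
By (iv), the errors of distinct oracle calls are orthogonal in $L^2$. In both versions of
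the algorithm, therefore,
\begin{equation}\label{eq:var}
\E\|\hat m_t-m_t\|^2\le\sigma^2\sum_ia_i^2\le\sigma^2/W .
\end{equation}

\emph{Fresh estimates.} Given the history before round $t$, the vectors $g_t$ and $m_t$
are determined and $\hat m_t$ has mean $m_t$. With \eqref{eq:var}, this gives
\[
\E\big[2\langle g_t,m_t\rangle-\|m_t\|^2\big]
\le\E\big[2\langle g_t,\hat m_t\rangle-\|\hat m_t\|^2\big]+\sigma^2/W .
\]
Since $w=T$, no gradient leaves the window, so $m_t=\alpha m_{t-1}+g_t/W$ with $m_0=0$. By
\eqref{eq:energy}, Lemma~\ref{lem:filter} applies with $v_t=g_t$, $u_t=m_t$ and
$C=\sigma^2/W$. It gives $\E\,DLR_T(T)\le2B+\sigma^2T/W$, which is the stated bound. This
is at most the right side of \eqref{eq:claim} when $V\le2M(T/W-1)$. That condition
includes $V=0$ because $W\le T$.

\emph{Stored estimates.} Write the estimate drawn in round $t$ as $g_t+\xi_t$. Then
$\hat m_t=\alpha\hat m_{t-1}+(g_t+\xi_t)/W$ with $\hat m_0=0$, and (iv) gives
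$\E\langle\xi_t,\hat m_t\rangle=\E\|\xi_t\|^2/W\le\sigma^2/W$. By \eqref{eq:energy},
Lemma~\ref{lem:filter} applies with $v_t=g_t+\xi_t$, $u_t=\hat m_t$ and $C=2\sigma^2/W$.
Hence $\E\sum_t\|\hat m_t\|^2\le2B+2\sigma^2T/W$. Combining
$\|m_t\|^2\le2\|\hat m_t\|^2+2\|\hat m_t-m_t\|^2$ with \eqref{eq:var} gives
$\E\,DLR_T(T)\le4B+6\sigma^2T/W$.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
\begin{proof}
Condition on $x_1,\dots,x_T$. The vectors $q_t=\nabla f_t(x_t+\rho Z_t)$ are then
independent, and $\|q_t\|^2\le2\beta M$ by Lemma~\ref{lem:grad}. Set $q_t=0$ for $t\le0$.
Since $f_t$ and its gradient are bounded, Gaussian integration by parts gives, for every
unit vector $p$,
\[
\langle p,\E q_t\rangle
=\frac1\rho\,\E\big[f_t(x_t+\rho Z_t)\langle p,Z_t\rangle\big]\le\frac M\rho .
\]
Thus $\|\E q_t\|\le M/\rho$. Separating mean and variance,
\[
\E\Big\|\sum_ia_iq_{t-i}\Big\|^2
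=\Big\|\sum_ia_i\E q_{t-i}\Big\|^2+\sum_ia_i^2\,\E\|q_{t-i}-\E q_{t-i}\|^2
\le\frac{M^2}{\rho^2}+\frac{2\beta M}{W}=\frac{8\beta M}{W}.
\]
Sum over $t$ and remove the conditioning.
\end{proof}

\end{document}
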